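# The Minimax Time of Nonconvex Proximal Optimization with Fixed Client-Specific Delays

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how fast a parameter server can find an ε-stationary point of a sum of smooth nonconvex losses plus a convex penalty. Client $i$ has an $L_i$-Lipschitz gradient and returns it exactly after a known latency $d_i$. Queries may be pipelined, and the dimension is unrestricted. For initial gap $\Delta$ and $\epsilon^2\le\Delta\sum_iL_i$, the minimax time over randomized algorithms is $\Theta(\max_i d_i+\Lambda\Delta/\epsilon^2)$, where $\Lambda$ is an explicit function of the pairs $(L_i,d_i)$. This constant can be much smaller than $\sum_iL_id_i$. It equals a weak $\ell_1$ norm of the latencies up to a factor of order $\sqrt{\log\log\max_i d_i}$, and for some latencies that factor is necessary.

## 1 Introduction

The machines of a cluster answer at different speeds. When each holds its own data, the slow ones cannot be ignored, and the server has to work with old information about part of the objective.

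Li, Andersen and Smola [10] study this situation for problems of the form

$$\text{minimize } F(x):=f(x)+h(x),\qquad f=\sum_{i=1}^m f_i,\quad x\in\mathbb R^p. \tag{1}$$

Client $i$ holds the possibly nonconvex loss $f_i$, with smoothness constant $L_i$, and $h$ is closed, proper and convex. Their algorithm D2P uses a learning rate of about $1/((1+\tau)L)$, where $L=\sum_iL_i$ and $\tau$ is the largest delay. With one block of variables, the usual descent argument then gives an ε-stationary point in $O((1+\tau)L\Delta/\epsilon^2)$ iterations.

Their model gives each client its own constant and its own delay $\tau_i$, yet their bound charges every client the largest delay. The same descent argument replaces $(1+\tau)L$ by $\sum_iL_id_i$, where $d_i=\tau_i+1$. We ask how much further any algorithm can go.

We answer this up to universal constants, for exact gradients, known fixed latencies, pipelined queries and unrestricted dimension. The right coefficient is the number $\Lambda$ defined in (4). Up to constants, and for large $d=\max_id_i$, it lies between

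$$W:=\max_{t\ge1}\ t\sum_{i:\,d_i\ge t}L_i\qquad\text{and}\qquad W\sqrt{\log\log d},$$

and both extremes occur. For example, take $m$ equally smooth clients with latencies $\lceil m/i\rceil$. The largest delay gives the coefficient $Lm$, and the weighted average gives order $L\log m$. The optimal order is $L\sqrt{\log\log m}$.

The upper bound comes from a variant of D2P that queries each client at a predicted iterate and later corrects the prediction error. The lower bound comes from an objective in which clients with many different latencies obstruct the algorithm at the same point.

## 2 Related Work

With one block, D2P is a proximal incremental aggregated gradient method. Such methods have been analyzed in terms of the largest delay [7, 12] and with learning rates that follow the observed delays [17]. When all workers sample the same objective, guarantees are known in terms of the average delay or the number of workers [5, 11], and in terms of delay quantiles [2]. Those methods discard or discount stale gradients, which would bias the solution of (1).

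The closest lower bound is that of Tyurin and Richtárik [15]. For heterogeneous data, the deterministic part of their optimal time is $dL\Delta/\epsilon^2$, where $L$ bounds the smoothness of the sum alone. Tyurin [14] shows that several similarity assumptions do not improve the stochastic term. A common delay is treated in [1, 16]. Gradient sliding [9] exploits different smoothness constants of convex summands. Our setting prescribes both $L_i$ and $d_i$ for every nonconvex summand, and we know of no earlier matching bounds for it.

Several of our tools are standard. Linear prediction of parameters is used in pipelined training [8], and adding back past errors is error feedback [13]. Inequality (7) is a discrete square function estimate of Littlewood–Paley type, as in [6]. The single chain in Appendix B and the use of a random rotation with a soft projection are adapted from Carmon, Duchi, Hinder and Sidford [4]; see also [3, 16]. The constant $\Lambda$, the error estimate in Lemma 6 and the multiscale hard instance are new to our knowledge.

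## 3 Proximal Optimization with Client-Specific Delays

### 3.1 The Parameter Server Model

Time proceeds in ticks $t=0,1,\dots$. At every tick the server may send up to $Q$ points to each client, without waiting for earlier answers. A point $x$ sent to client $i$ at tick $t$ is answered with $f_i(x)$ and $\nabla f_i(x)$ at tick $t+d_i$, where $d_i\ge1$ is an integer. This corresponds to the delay $\tau_i=d_i-1$ in [10]. We write $d=\max_id_i$.

The server knows $h$, the starting point $x(0)=0$ and all problem constants. An algorithm chooses its queries and its output as measurable functions of a random seed and the answers received so far. A point is *ε-stationary* if $\partial F(x):=\nabla f(x)+\partial h(x)$ contains a vector of norm at most $\epsilon$.

### 3.2 Predicted Parameters and Delayed Corrections

For $k\ge0$ put $D_k=2^k$. Client $i$ belongs to *scale* $k$ if $D_k/2<d_i\le D_k$. Let $f_{[k]}$ be the sum of the losses of scale $k$.

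The server first spends $d$ ticks collecting all gradients at $x(0)$. It then restarts its clock and sets $x(t)=x(0)$ for $t<0$. The prediction of $x(t)$ for scale $k$ is

$$\tilde x_k(t)=2x(t-D_k)-x(t-2D_k).$$

At tick $t$ the server sends $x(t)$ and $\tilde x_k(t+D_k)$ to the clients of scale $k$, and computes

$$s(t)=\sum_k\Big[\nabla f_{[k]}(\tilde x_k(t))+\nabla f_{[k]}(x(t-D_k))-\nabla f_{[k]}(\tilde x_k(t-D_k))\Big], \tag{2}$$

$$x(t+1)=\operatorname*{argmin}_y\ h(y)+\frac1{2\gamma}\|y-x(t)+\gamma s(t)\|^2. \tag{3}$$

Each point in the $k$th term of (2) either equals $x(0)$ or was sent at least $D_k$ ticks earlier. The method can therefore be run with $Q=2$. It also runs when answers arrive early, since the server can store them.

### 3.3 Convergence Analysis

**Assumption 1 (Smoothness and Initial Gap)** *Each $\nabla f_i$ is $L_i$-Lipschitz on $\mathbb R^p$ with $L_i>0$, and $F(x(0))-\inf F\le\Delta$.*

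We call the list of pairs $(L_i,d_i)$ the *profile*. Let $\ell_k$ be the sum of the $L_i$ of scale $k$, and put

$$a_k=D_k\ell_k,\qquad \|a_I\|=\Big(\sum_{k\in I}a_k^2\Big)^{1/2}.$$

A *window* of length $q$ is a set of $q$ consecutive nonnegative integers. Define

$$\Lambda=\max\Big\{\min_j\|a_{I_j}\|\ :\ q\ge1,\ \ I_1,\dots,I_{2^{q-1}}\text{ disjoint windows of length }q\Big\}. \tag{4}$$

Thus $q$ neighboring scales add up in $\ell_2$, but only when exponentially many such groups are present.

Taking $q=1$ shows that $a_k\le\Lambda$ for all $k$, and hence $L=\sum_k2^{-k}a_k\le2\Lambda$. A geometric sum also gives $W/2\le\max_ka_k\le2W$. If $N$ scales are occupied, the maximizer in (4) has $2^{q-1}\le N$. Therefore

$$W/2\le\Lambda\le2W\sqrt{1+\log_2N},\qquad N\le\min\{m,\,2+\log_2d\}. \tag{5}$$

Moreover $\Lambda\le\sum_ka_k\le2\sum_iL_id_i$.

**Theorem 2** *Under Assumption 1, run (2)–(3) with $\gamma=1/(42\Lambda)$. Then the vectors*
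$$g(t+1)=\nabla f(x(t+1))-s(t)-\big(x(t+1)-x(t)\big)/\gamma$$
*satisfy $g(t)\in\partial F(x(t))$ for $t\ge1$, and $\sum_{t\ge1}\|g(t)\|^2\le200\Lambda\Delta$.*

### 3.4 Lower Bound

**Theorem 3** *There is a universal constant $c>0$ with the following property. Fix any profile, any $\Delta>0$, any finite $Q$ and any integer $T\ge d$. In every sufficiently large dimension, each randomized algorithm has an instance with $h=0$ that satisfies Assumption 1 and on which, with probability at least $0.9$, every point queried or output by tick $T$ obeys*
$$\|\nabla f(x)\|^2\ge c\Lambda\Delta/T.$$

Theorems 2 and 3 are proved in Appendices A and B. Let $T_\epsilon$ be the least time by which some algorithm outputs an ε-stationary point with probability at least $2/3$ on every instance satisfying Assumption 1, in every dimension.

**Corollary 4** *For every profile, every finite $Q\ge2$ and $0<\epsilon^2\le L\Delta$, we have $T_\epsilon=\Theta(d+\Lambda\Delta/\epsilon^2)$ with universal constants.*

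*Proof.* The server learns $g(t)$ at most $d$ ticks after sending $x(t)$, so it can select the best iterate. Theorem 2 gives $T_\epsilon\le2d+\lceil200\Lambda\Delta/\epsilon^2\rceil$.

For the converse, take $f_i(x)=L_ix^2/2$ on $\mathbb R$ and add $\pm\sqrt{2L\Delta}\,x$ to the loss of a slowest client. Both instances have gap $\Delta$. They cannot be distinguished before tick $d$, and they have no common ε-stationary point. Hence $T_\epsilon\ge d$. Theorem 3 with $T=T_\epsilon$ now gives $T_\epsilon\ge c\Lambda\Delta/\epsilon^2$. ∎

The hard instances satisfy the block Lipschitz assumption of [10] for every partition into blocks. Theorem 3 therefore covers D2P with any blocks and any scaling matrices computed from the answers. Theorem 2 uses full gradients, and we do not determine the optimal dependence on the number of blocks.

## 4 Examples

We compare three coefficients of $\Delta/\epsilon^2$ for $m\ge4$ clients with $L_i=L/m$. Entries are given up to universal constants.

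| Latencies | Largest delay, $(1+\tau)L$ | Weighted average, $\sum_iL_id_i$ | Optimal, $\Lambda$ |
|---|---|---|---|
| All equal to $d$ | $Ld$ | $Ld$ | $Ld$ |
| One equal to $d$, the others $1$ | $Ld$ | $L(1+d/m)$ | $L(1+d/m)$ |
| $d_i=\lceil m/i\rceil$, $m=2^K$ | $Lm$ | $L\log m$ | $L\sqrt{\log\log m}$ |

The first two rows follow from (5), with $\Lambda=\Theta(W)$. In the last row, scale $k$ has $m/2^k$ clients for $1\le k\le K$, so $a_k=L$ and $W=\Theta(L)$. Any $q$ with $q2^{q-1}\le K$ gives $\Lambda\ge L\sqrt q$, and (5) gives the matching upper bound. Both ends of (5) are thus attained up to constants.

In the last row, D2P cannot use the learning rate of Theorem 2 once $m$ is large. This follows from an elementary stability calculation.

**Proposition 5** *Let $M=\min_{b\in\mathbb R}\sum_iL_i|d_i-b|$. If $\gamma M>1$, there are $L_i$-smooth quadratics on $\mathbb R$ with a strongly convex sum for which the iteration $x(t+1)=x(t)-\gamma\sum_if_i'(x(t-\tau_i))$, with $x(t)=0$ for $t\le0$, is unbounded.*

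*Proof.* Linear programming duality gives $|\lambda_i|\le L_i$ with $\sum_i\lambda_i=0$ and $\sum_i\lambda_id_i=M$. The polynomial $P(w)=1-w+\gamma\sum_i\lambda_iw^{d_i}$ has $P(0)=1$, $P(1)=0$ and $P'(1)>0$. It is therefore negative somewhere in $(0,1)$. Increase one negative $\lambda_i$ slightly, so that $\mu=\sum_i\lambda_i>0$ and $P$ still has a root in $(0,1)$.

Take $f_i(x)=\lambda_i(x-1)^2/2$. The increments $x(t+1)-x(t)$ have generating function $\gamma\mu/P(w)$. This has a pole inside the unit disk, so the increments are unbounded. ∎

In the last row the median latency is $2$, so $M=\Theta(L\log m)$. A constant learning rate that keeps D2P stable on all instances is thus $O(1/(L\log m))$, whereas Theorem 2 permits order $1/(L\sqrt{\log\log m})$.

## 5 Conclusion

For known fixed latencies, exact gradients and pipelined queries, the factor $(1+\tau)L$ of [10] can be lowered to $\Lambda$. In high dimension no algorithm improves on $\Lambda$ by more than a constant factor. When all delays are equal the original factor already has the optimal order. When they are spread over many scales, even their weighted average can overstate the cost by an unbounded factor. Our results leave open the optimal time with noisy gradients, with unknown latencies, and with clients that accept only one outstanding query.

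## Appendix A: Proof of Theorem 2

**Lemma 6** *Let $x(t)$ be any sequence that is constant for $t\le0$, and define $s(t)$ by (2). For every $T\ge1$,*
$$\sum_{t\le T}\|\nabla f(x(t))-s(t)\|^2\le(20\Lambda)^2\sum_{t\le T}\|x(t)-x(t-1)\|^2.$$

*Proof.* Set $x(t)=x(T)$ for $t>T$, which changes neither side. For occupied scales $k$ put

$$v(t)=x(t)-x(t-1),\quad r_k(t)=\nabla f_{[k]}(x(t))-\nabla f_{[k]}(\tilde x_k(t)),\quad e_k(t)=r_k(t)-r_k(t-D_k).$$

These sequences have finite support, and $\nabla f(x(t))-s(t)=\sum_ke_k(t)$. Write $\|\cdot\|_2$ for the norm of a sequence in $\ell_2(\mathbb Z)$, and for the equal norm of its Fourier transform. It suffices to show $\|\sum_ke_k\|_2\le20\Lambda\|v\|_2$.

At frequency $\omega$ let $\sigma=|\sin(\omega/2)|$. Since $|1-e^{\mathrm iD_k\omega}|\le2\min(1,D_k\sigma)$,

$$\|\hat e_k(\omega)\|\le2\min(1,D_k\sigma)\,\|\hat r_k(\omega)\|. \tag{6}$$

*Two bounds on the residuals.* The sequence $x-\tilde x_k$ is obtained from $v$ by a multiplier of modulus

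$$\frac{|1-e^{\mathrm iD_k\omega}|^2}{2\sigma}\le2D_k\min\Big(D_k\sigma,\frac1{D_k\sigma}\Big).$$

The squares of these minima sum over $k$ to at most $8/3$. Since $\|r_k\|_2\le\ell_k\|x-\tilde x_k\|_2$, we get

$$\sum_k\frac{\|r_k\|_2^2}{a_k^2}\le\frac{32}3\|v\|_2^2. \tag{7}$$

Next, $\|r_k(t)-r_k(t-1)\|\le\ell_k\big(\|v(t)\|+2\|v(t-D_k)\|+\|v(t-2D_k)\|\big)$. Taking a first difference is a multiplier of modulus $2\sigma$, so

$$\|\sigma\hat r_k\|_2\le2\ell_k\|v\|_2. \tag{8}$$

*A partition of the scales.* Starting from $k_0=0$, let $J_g=[k_g,k_{g+1})$ be the shortest window with $\|a_{J_g}\|^2>2\Lambda^2$. When none exists, put $J_g=[k_g,\infty)$ and stop. Every part has $\|a_{J_g}\|^2\le3\Lambda^2$.

A finite part of length $2q-1$ or $2q$ contains a window $I$ of length $q$ with $\|a_I\|>\Lambda$. By (4) there are at most $2^{q-1}-1$ such parts. Hence

$$\sum_{J_g\text{ finite}}2^{-|J_g|}\le\sum_{q\ge1}(2^{q-1}-1)2^{1-2q}=\frac13. \tag{9}$$

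For $k\in J_g$, call the pair $(k,\omega)$ *high* if $g\ge1$ and $\sigma>2^{-k_{g-1}}$, and *low* otherwise. Split $\sum_k\hat e_k$ accordingly.

*High pairs.* By (6) and (8), the high part of $\hat e_k$ has norm at most $4\cdot2^{k_{g-1}}\ell_k\|v\|_2$. Also $\sum_{k\in J_g}\ell_k\le2\Lambda\,2^{-k_g}$. By (9), the sum of the high parts has norm at most $\frac83\Lambda\|v\|_2$.

*Low pairs.* Fix $\omega$ with $2^{-j-1}<\sigma\le2^{-j}$, and let $j\in J_b$. If $(k,\omega)$ is low and $k\in J_g$, then $g\le b+1$. Treating $k<j$ and $k\ge j$ separately gives

$$\sum_{k\text{ low}}a_k^2\min(1,D_k\sigma)^2\le\Lambda^2\sum_{k<j}4^{k-j}+6\Lambda^2\le\frac{19}3\Lambda^2.$$

By (6) and the Cauchy–Schwarz inequality,

$$\Big\|\sum_{k\text{ low}}\hat e_k(\omega)\Big\|^2\le\frac{76}3\Lambda^2\sum_k\frac{\|\hat r_k(\omega)\|^2}{a_k^2}.$$

Integrating and using (7), the sum of the low parts has norm at most $17\Lambda\|v\|_2$. Adding the two bounds proves the lemma. ∎

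*Proof of Theorem 2.* Let $\delta(t)=x(t+1)-x(t)$ and $e(t)=\nabla f(x(t))-s(t)$. Optimality in (3) gives $-s(t)-\delta(t)/\gamma\in\partial h(x(t+1))$, so $g(t+1)\in\partial F(x(t+1))$. Convexity of $h$ and smoothness of $f$ give

$$F(x(t+1))-F(x(t))\le\langle e(t),\delta(t)\rangle+(L/2-1/\gamma)\|\delta(t)\|^2.$$

Sum over $0\le t<T$, and apply Cauchy–Schwarz, Lemma 6 and $L\le2\Lambda$. Letting $T\to\infty$ yields $21\Lambda\|\delta\|_2^2\le\Delta$.

Finally, $\|g(t+1)\|\le\|e(t)\|+(L+1/\gamma)\|\delta(t)\|$. Therefore $\|g\|_2^2\le(64\Lambda)^2\|\delta\|_2^2\le200\Lambda\Delta$. ∎

## Appendix B: Proof of Theorem 3

We first construct functions whose coordinates can be discovered only at prescribed times, and then hide the coordinates by a rotation. The letter $C$ denotes universal constants.

Each coordinate $y_\nu$ has a *date* $t_\nu\ge0$ and a *unit* $A_\nu>0$, and we write $\bar y_\nu=y_\nu/A_\nu$. Let $P_t$ set to zero all coordinates of date greater than $t$. Define the open set

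$$Z_t=\{y:\ |\bar y_\nu|<1/2\text{ whenever }t_\nu>t\}.$$

**Lemma 7** *For every profile and $T\ge d$ there are finitely many such coordinates, a number $R_0$, and smooth functions $H_k$ with bounded gradients, one for each occupied scale, such that $H=\sum_kH_k$ satisfies:*

(a) $\|\nabla^2H_k\|\le C\ell_k/\Lambda$ *everywhere;*

(b) $H(0)-\inf H\le312T$;

(c) $H_k(y)=H_k(P_{t+D_k/2}\,y)$ *for all $t\ge0$ and $y\in Z_t$;*

(d) *for each $y\in Z_T$ there is a unit vector $\xi$ with $\langle\xi,\nabla H(y)\rangle\le-1/20$ and $\langle\xi,y\rangle\le R_0$.*

Fix three smooth functions on $\mathbb R$:

- $\psi$ is nondecreasing, equals $0$ on $(-\infty,1/2]$, and equals $1$ on $[1,\infty)$.
- $\phi$ is odd and equals the identity on $[-2,2]$. It has $0\le\phi'\le1$, and $\phi'=0$ outside $(-3,3)$.
- $\pi$ is even and convex, vanishes on $[-1,1]$, and has $\pi'=1$ on $[2,\infty)$.

Put $\Phi=3+\phi$, so that $0\le\Phi\le6$. Put $\chi(\zeta)=\phi'(\zeta/2)$, which equals $1$ on $[-4,4]$ and vanishes outside $(-6,6)$.

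Let $q$ and the windows $I_1<I_2<\dots<I_{2^{q-1}}$ attain (4). We distinguish two cases according to a universal threshold $q_0\ge10$, which is fixed in Section B.4. Scales that are not used receive $H_k=0$.

### B.1 Short Windows

If $q<q_0$, some scale has $a_k\ge\Lambda/\sqrt{q_0}$. Put $S=\lfloor2T/D_k\rfloor+1$. Take coordinates $z_1,\dots,z_S$ with unit $D_k$, and give $z_s$ the date $sD_k/2$. With the convention $\psi(\bar z_0)=1$, define

$$H_k=D_k\sum_{s=1}^S\big[\pi(\bar z_s)-\psi(\bar z_{s-1})\Phi(\bar z_s)\big].$$

The Hessian has norm at most $C/D_k\le C\sqrt{q_0}\,\ell_k/\Lambda$, and the gap is at most $6SD_k\le24T$. This gives (a) and (b).

On $Z_t$, a penalty term vanishes unless its coordinate has date at most $t$. A product vanishes unless $s=1$ or $z_{s-1}$ has date at most $t$, and then $z_s$ has date at most $t+D_k/2$. The projection maps $Z_t$ into itself, so (c) follows.

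For $y\in Z_T$ we have $\bar z_S<1$. The first $s$ with $\bar z_s<1$ has $\partial_{z_s}H\le-1$, which gives (d) with $R_0=D_k$.

### B.2 Long Windows: The Construction

Now let $q\ge q_0$. Put $r=\lceil q/4\rceil$ and $n=4^r$. Then $2^{q/2}\le n\le4\cdot2^{q/2}$ and $n+3\le2^{q-1}$.

For $g=1,\dots,n$, the window $I_{g+3}$ contains a window $I$ of length $r$ with $\|a_I\|\ge\Lambda/2$. Let $K_g$ consist of those $k\in I$ with $a_k^2\ge\|a_I\|^2/n$. Then $\|a_{K_g}\|^2\ge(1-r/n)\|a_I\|^2\ge\Lambda^2/9$.

Put $K=\bigcup_gK_g$, $E_g=\min_{k\in K_g}D_k$ and $E=E_1$. For $k\in K_g$ put $\alpha_k=a_k/\|a_{K_g}\|$ and $B_k=\alpha_kD_k/\sqrt n$. Since $E\le E_g\le D_k\le\sqrt n\,E_g$, we have

$$\sum_{k\in K_g}\alpha_k^2=1,\qquad \frac1{\sqrt n}\le\alpha_k\le\frac{3a_k}\Lambda,\qquad \frac{E_g}n\le\frac{D_k}n\le B_k\le E_g. \tag{10}$$

Choose also a fast scale $k_*\in I_1$ with $a_{k_*}\ge\Lambda/\sqrt q$. We skipped $I_2$ and $I_3$, so $E\ge4^qD_{k_*}$ and

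$$\frac{n^2}E\le\frac{16\cdot2^{-q}}{D_{k_*}}\le\frac{\ell_{k_*}}\Lambda. \tag{11}$$

Let $S=\lfloor4T/E\rfloor+1$. There are four kinds of coordinates.

| Coordinate | Integer indices | Unit | Date |
|---|---|---|---|
| clock $\theta$ | | $E$ | $0$ |
| cell $z_s$ | $0\le s\le S$ | $E/n$ | $sE/4$ |
| gate $u_{g,j}$ | $1\le g\le n,\ 0\le j\le SE/E_g$ | $E_g/n$ | $(j+1)E_g/4$ |
| key $w_{k,j}$ | $k\in K,\ 0\le j\le SE/D_k$ | $B_k$ | $jD_k/4$ |

We use the conventions $\psi(\bar z_{S+1})=0$ and $\psi(\bar w_{k,-1})=1$. Define

$$b_s=\psi(\bar z_{s+1})+\sum_{g=1}^n\psi(\bar u_{g,\lfloor sE/E_g\rfloor}),$$

$$G_s=\frac{b_s}n\,\Phi(\bar z_s)+\psi(\bar z_s)\Big[2\Phi(\bar\theta-s)+\frac1n\sum_{k\in K}\alpha_k^2\,\Phi(\bar w_{k,\lfloor sE/D_k\rfloor})\Big].$$

Each $G_s$ is nondecreasing in every coordinate. The fast scale holds

$$H_{k_*}=\sum_\nu A_\nu\,\pi(\bar y_\nu)-E\sum_{s=0}^SG_s, \tag{12}$$

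and scale $k\in K_g$ holds

$$H_k=-\frac{\alpha_k^2B_k}{\sqrt n}\sum_j\chi(\theta/E_g-j)\,\psi(\bar w_{k,\lfloor jE_g/D_k\rfloor-1})\,\phi(u_{g,j}/B_k). \tag{13}$$

The roles are as follows. The cells record progress, and the fast scale pulls the clock and the keys up to the first unfinished cell. Given their keys, all scales of $K_g$ push the same gate, which the clock selects. Their forces therefore add, although the Hessian of each one remains small.

### B.3 Smoothness, Gap and Dates

*Property (a).* At any point, at most 12 summands of (13) contribute to the Hessian. Since $B_k\le E_g$, each has Hessian at most $C/B_k^2$ before the prefactor is applied. By (10),

$$\|\nabla^2H_k\|\le\frac{C\alpha_k^2}{\sqrt n\,B_k}=\frac{C\alpha_k}{D_k}\le\frac{3C\ell_k}\Lambda.$$

In the barred variables, $G_s$ is a combination of products of two functions with bounded derivatives. The coefficients are nonnegative and sum to at most $5$. Its second derivative in a direction $\xi$ is thus at most $C\sum_\nu\xi_\nu^2/A_\nu^2$ in absolute value, summed over the coordinates on which $G_s$ depends near the given point.

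The clock is such a coordinate for at most $7$ values of $s$, a cell for at most $2$, a gate for at most $E_g/E$, and a key for at most $D_k/E$. By (10), each count is at most $7nA_\nu/E$. The penalty in (12) has Hessian at most $C\max_\nu1/A_\nu$. All units are at least $E/n$, so

$$\|\nabla^2H_{k_*}\|\le C\max_\nu\frac n{A_\nu}\le\frac{Cn^2}E.$$

Now (11) gives (a).

*Property (b).* Every occupied scale has $D_k\le2T$. Thus $(S+1)E\le8T$. Since $0\le G_s\le30$, we get $H_{k_*}\ge-240T$. Also

$$\sum_{k\in K}|H_k|\le\sum_{k\in K}36\alpha_k^2D_k/n\le72T.$$

As $H(0)=0$, this proves (b).

*Property (c).* Each term of (12) is a multiple of $\pi(\bar y_\nu)$, or of $\psi(\bar y_\nu)$ times a function of one coordinate of date at most $t_\nu$. If $t_\nu>t$, the term vanishes on $Z_t$, which contains both $y$ and its projection. Otherwise the projection leaves the term unchanged.

In (13), $E_g$ divides $D_k$, so $(j+1)E_g\le(\lfloor jE_g/D_k\rfloor+1)D_k$. The date of the gate therefore exceeds that of its key by at most $D_k/2$. If the key has date greater than $t$, the term vanishes on $Z_t$. Otherwise all its coordinates survive $P_{t+D_k/2}$. When the key index is $-1$, the gate has date at most $D_k/4$ and also survives.

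### B.4 The Gradient Is Large

Put $R_0=SE+\sum_\nu A_\nu$ and fix $y\in Z_T$. Call a unit vector *good* if it satisfies both inequalities in (d). The second inequality holds for every nonnegative unit vector supported on coordinates with $\bar y_\nu<1$. Suppose that no good vector exists.

*Step 1: all gates have $|\bar u_{g,j}|<2$.* If $|\bar u_{g,j}|\ge2$, the derivative of (12) in this coordinate is $\operatorname{sign}(u_{g,j})$. The functions (13) contribute at most $1/\sqrt n$ in absolute value. The coordinate direction pointing toward zero would then be good.

It follows that $|u_{g,j}|<2E_g/n\le2B_k$, so $B_k\phi(u_{g,j}/B_k)=u_{g,j}$ in (13). Differentiating gives

$$\Big|\sum_{k\in K}\partial_\theta H_k\Big|\le\frac{C_0}{\sqrt n},\qquad |\partial_{w_{k,j}}H_k|\le\frac{C_0\alpha_k}n, \tag{14}$$

where $C_0$ depends only on $\psi$ and $\phi$. We fix $q_0$ so large that $C_0/\sqrt n\le1/10$ whenever $q\ge q_0$.

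*Step 2: the finished cells form an initial segment.* Suppose $\bar z_s<1$. If $\bar z_s\le-2$, then $\partial_{z_s}H\le-1$ and a good vector exists. Hence $\phi'(\bar z_s)=1$ and $\partial_{z_s}H\le-b_s$. This forces $b_s<1/20$, and in particular $\bar z_{s+1}<1$ if $s<S$.

The date of $z_S$ exceeds $T$, so there is a first index $s_*$ with $\bar z_{s_*}<1$. Put $j_g=\lfloor s_*E/E_g\rfloor$. We conclude that

$$\psi(\bar z_s)=1\ \ (s<s_*),\qquad\psi(\bar z_s)<\tfrac1{20}\ \ (s>s_*),\qquad\bar u_{g,j_g}<1\ \ (1\le g\le n). \tag{15}$$

*Step 3: the clock satisfies $|\bar\theta-s_*|\le3$.* We have

$$\partial_\theta H_{k_*}=\pi'(\bar\theta)-2\sum_s\psi(\bar z_s)\,\phi'(\bar\theta-s).$$

Suppose $\bar\theta<s_*-3$. Then either $\bar\theta\le-2$, or some integer $s\in[0,s_*)$ lies within distance $2$ of $\bar\theta$. In both cases the display is at most $-1$. By (14) and $\theta\le SE$, the positive clock direction is good.

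Suppose $\bar\theta>s_*+3$. Then $\pi'(\bar\theta)=1$, and the sum has at most six nonzero terms, all with $s>s_*$. By (14) and (15), $\partial_\theta H\ge1-12/20-1/10=3/10$. Since $\theta>0$, the negative clock direction is good.

Thus $|\bar\theta-s_*|\le3$. Since $E\le E_g$, this gives $\chi(\theta/E_g-j_g)=1$ for every $g$.

*Step 4: the keys or the gates give a good vector.* For $k\in K_g$ put

$$i_k=\lfloor s_*E/D_k\rfloor-1=\lfloor j_gE_g/D_k\rfloor-1.$$

Let $K'$ be the set of $k\in K$ with $i_k\ge0$ and $\bar w_{k,i_k}<1$, and put $\beta=\frac1n\sum_{k\in K'}\alpha_k^2$.

Take $k\in K'$. All $D_k/E$ cells with $\lfloor sE/D_k\rfloor=i_k$ precede $s_*$. If $\bar w_{k,i_k}>-2$, the derivative of (12) in this key is therefore at most

$$-\frac{D_k\alpha_k^2}{nB_k}=-\frac{\alpha_k}{\sqrt n}.$$

If $\bar w_{k,i_k}\le-2$, it is at most $-1$. By (14), in both cases $\partial_{w_{k,i_k}}H\le-\alpha_k/(2\sqrt n)$.

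If $\beta\ge1/2$, take the unit vector with entries proportional to $\alpha_k$ on these keys. Its directional derivative is at most $-\sqrt\beta/2$, so it is good.

If $\beta<1/2$, take the unit vector with entries $1/\sqrt n$ on the $n$ gates $u_{g,j_g}$. By (15), the derivatives of (12) in these coordinates are nonpositive. By (13) and Steps 1 and 3, the directional derivative of $H$ is at most

$$-\frac1n\sum_{k\in K\setminus K'}\alpha_k^2=-(1-\beta)<-\frac12.$$

This vector is good too. The contradiction proves (d) and completes the proof of Lemma 7. ∎

### B.5 Randomized Algorithms

Let $p_0$ be the number of coordinates in Lemma 7. Let $U$ be a uniformly random $p\times p_0$ matrix with orthonormal columns. For $R>0$ put

$$\rho(x)=\big(1-\psi(\|x\|/(2R))\big)x.$$

This map is the identity for $\|x\|\le R$ and satisfies $\|\rho\|\le2R$. Its first and second derivatives have norms at most $C$ and $C/R$ in every dimension.

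Let $\Gamma=\sum_k\sup\|\nabla H_k\|$ and $\eta=(C\Gamma+1)/R$. Define $\tilde H_k(x)=H_k(U^\top\rho(x))$, and add $\eta\|x\|^2/2$ to one of these functions. Let $\tilde H$ be their sum. Choose $R$ so large that $\eta R_0\le1/40$ and, using (a),

$$\|\nabla^2\tilde H_k\|\le C_1\ell_k/\Lambda$$

for every occupied scale, where $C_1$ is universal. This choice does not depend on $p$ or $U$. The gap of $\tilde H$ is at most $312T$.

If $\|x\|\ge R$, then $\|\nabla\tilde H(x)\|\ge\eta R-C\Gamma=1$. If $\|x\|<R$ and $U^\top x\in Z_T$, then (d) gives $\langle U\xi,\nabla\tilde H(x)\rangle\le-1/20+\eta R_0$. Hence

$$U^\top\rho(x)\in Z_T\quad\Longrightarrow\quad\|\nabla\tilde H(x)\|\ge1/40. \tag{16}$$

Give client $i$ of scale $k$ the loss

$$f_i(x)=\frac{L_i\Lambda}{C_1\ell_k}\,\lambda^2\tilde H_k(x/\lambda),\qquad\lambda^2=\frac{C_1\Delta}{312\Lambda T}.$$

Assumption 1 holds with $h=0$. By (16), $\|\nabla f(x)\|^2\ge c\Lambda\Delta/T$ whenever $U^\top\rho(x/\lambda)\in Z_T$, with $c$ universal. It remains to show that the algorithm stays in this set.

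Consider a simulated run with the same seed. In it, a query sent to scale $k$ at tick $t$ is answered with $H_k$ replaced by $H_k\circ P_{t+D_k/2}$. That answer depends only on the query and on columns of $U$ of date at most $t+D_k/2$. It arrives at tick $t+d_i>t+D_k/2$. By induction, each point $x$ produced at tick $t$ of the simulation depends only on the seed and the columns of date at most $t$.

Conditionally on these, any later column $U_\nu$ is uniform on the unit sphere of a subspace of dimension at least $p-p_0$. Chebyshev's inequality gives

$$\Pr\big[\,|\langle U_\nu,\rho(x/\lambda)\rangle|\ge A_\nu/2\,\big]\le\frac{16R^2}{A_\nu^2(p-p_0)}.$$

There are $p_0$ columns and at most $(mQ+1)(T+1)$ points. For large $p$, a union bound shows that, with probability at least $0.9$, every point of every tick $t\le T$ has $U^\top\rho(x/\lambda)\in Z_t\subseteq Z_T$.

On this event, property (c) and the openness of $Z_t$ imply that all simulated values and gradients equal the true ones. The true run then coincides with the simulation. Averaging over $U$ gives a fixed matrix for which the event has probability at least $0.9$ over the seed. This proves Theorem 3. ∎
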